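# Concomitant-based estimators of weighted allocations: exact exponents for strong consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribkova and Zitikis (2017) proved strong consistency of empirical weighted premiums under conjugate moment conditions, but only weak consistency of weighted allocations with unbounded weights. We determine how far the latter result can be improved. Let the aggregate risk have a continuous distribution function. Let the conditional $L_r$-norm of the allocated risk lie in $L_p$ and the weight in $L_q$, where $1\le r<\infty$ and $1/p+1/q\le1$. The estimator whose scores are cell averages of the weight is then weakly consistent. It is strongly consistent throughout this class if and only if

$$
\frac1r+\frac1{2q}\le1\qquad\text{and}\qquad\frac1{2r}+\frac1{2p}+\frac1q\le1 .
$$

For independent risks and $r=q$, the critical exponent is $3/2$, whereas Hölder duality gives $2$. If the scores are instead grid values of the weight that converge in $L_q$, $q<\infty$, then the exact condition is $1/r+1/q\le1$. The counterexamples have smooth, non-monotone weights. For independent risks and non-negative weights, both with moments beyond the first, we also give a necessary and sufficient series test for the cell-average estimator.

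*Key words and phrases:* weighted allocation, concomitant, strong law of large numbers, rank, maximal function.

*MSC:* Primary: 60F15, 62G20; Secondary: 62G30, 62P05.

## 1. Introduction

Strong laws for linear combinations of order statistics are classical (e.g., van Zwet, 1980; Mason, 1982), as are those for linear rank statistics (e.g., Koul, 1970; Sen, 1970). Capital allocation leads to linear combinations of concomitants, whose consistency has been studied by Gribkova and Zitikis (2017) and, for the tail conditional allocation, by Gribkova et al. (2022). When only integrability of the weight is assumed, the strong laws known to us pair a moment of the observations with the conjugate moment of the weight. For sums of i.i.d. variables with arbitrary arrays of weights, this pairing is optimal (Cuzick, 1995; Bai and Cheng, 2000). We show that for concomitants it need not be, and we find the conditions that replace it.

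Let $X$ be the risk of a business line and $Y$ the aggregate risk. We assume throughout that the cumulative distribution function (cdf) $F_Y$ is continuous, so that $U=F_Y(Y)$ is uniform on $(0,1)$. For a weight function $w:(0,1)\to\mathbb R$, the weighted allocation of Furman and Zitikis (2008) is $\Delta/\int_0^1w$, where

$$
\Delta=\mathbf E[Xw(U)].
$$

The denominator is known, so we concentrate on $\Delta$.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. The concomitant $X_{[k:n]}$ is the $X$-value paired with the $k$-th smallest of $Y_1,\dots,Y_n$. Gribkova and Zitikis (2017) estimate $\Delta$ by

$$
\widehat\Delta_n=\frac1n\sum_{k=1}^nX_{[k:n]}\,w\Big(\frac k{n+1}\Big).
$$

The other standard choice of scores averages $w$ over the *cells* $I_{k,n}=[(k-1)/n,k/n]$:

$$
\overline\Delta_n=\frac1n\sum_{k=1}^nX_{[k:n]}\,\overline w_n(k),\qquad \overline w_n(k)=n\int_{I_{k,n}}w(t)\,\mathrm dt .
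$$

When $X=Y$, this is the premium functional evaluated at the empirical cdf.

Theorem 2.4 of Gribkova and Zitikis (2017) gives weak consistency of $\widehat\Delta_n$ when $\mathbf E[X^2]<\infty$, the conditional standard deviation of $X$ given $U$ is in $L_p$, and $w\in L_q$, with $1/p+1/q=1/2$. For premiums, by contrast, they obtain strong consistency from van Zwet (1980) on the whole Hölder line $1/p+1/q=1$. We ask how much of this gap is real.

The answer depends on a feature specific to concomitants. While the sample size grows from $n$ to $2n$, the normalized rank of a fixed observation passes through about $\sqrt n$ cells. A large observation therefore has about $\sqrt n$ chances to meet a large score. In Kolmogorov's strong law it has one chance, and with arbitrary arrays it has $n$.

Section 2 states the results and Section 3 proves them. We write $\|\cdot\|_p$ for the norm of $L_p=L_p(0,1)$, $|E|$ for the Lebesgue measure of $E$, and $c$ for positive constants whose values may vary.

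## 2. Main results

Define

$$
g(u)=\mathbf E[X\mid U=u],\qquad m_r(u)=\big(\mathbf E[|X|^r\mid U=u]\big)^{1/r}.
$$

For $r\in[1,\infty)$ and $p,q\in[1,\infty]$, let $\mathcal C(r,p,q)$ be the class of triples $(X,Y,w)$ with $F_Y$ continuous, $m_r\in L_p$ and $w\in L_q$. We always assume that

$$
\frac1p+\frac1q\le1,
$$

since otherwise $\Delta$ does not exist for some members of the class. Put

$$
\beta^*=\max\Big\{\frac1r+\frac1{2q},\ \frac1{2r}+\frac1{2p}+\frac1q\Big\}. \tag{2.1}
$$

**Theorem 2.1.** *The estimator $\overline\Delta_n$ converges to $\Delta$ in probability throughout $\mathcal C(r,p,q)$. It converges almost surely throughout the class if and only if $\beta^*\le1$.*

*If $\beta^*>1$, then the class contains a triple with $X\ge0$ and with $w\ge1$ infinitely differentiable on $(0,1)$ such that $\limsup_n\overline\Delta_n=\infty$ almost surely. When $p=\infty$, we can take $X$ independent of $Y$.*

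Thus the weak law extends to the whole Hölder line, and the strong law in general does not. Each term in (2.1) can be the binding one, and the boundary belongs to the region of convergence.

The number $\beta^*$ is also an exact growth exponent for the residual sum

$$
T_n=\sum_{k=1}^n\big(X_{[k:n]}-g(U_{k:n})\big)\overline w_n(k),
$$

where $U_{k:n}$ are the order statistics of $U_i=F_Y(Y_i)$, $i\le n$. This sum vanishes for premiums.

**Theorem 2.2.** *Let $r<p$, $q<\infty$ and $1/2<\beta\le1$. Then $T_n=o(n^\beta)$ almost surely throughout $\mathcal C(r,p,q)$ if and only if $\beta\ge\beta^*$.*

*If $\beta<\beta^*$, then $\limsup_nn^{-\beta}|T_n|=\infty$ almost surely for a triple in the class with $X$ conditionally symmetric given $Y$ and $w\ge1$ infinitely differentiable on $(0,1)$. When $p=\infty$, we can take $X$ independent of $Y$.*

For independent $X$ and $Y$ we have $T_n=n(\overline\Delta_n-\Delta)$. If $X$ and $w$ both have $r$ moments, the almost sure rate $o(n^{\beta-1})$ is therefore guaranteed exactly when $r\ge3/(2\beta)$. The theorems of Cuzick (1995) and Bai and Cheng (2000), applied conditionally on the ranks, require $r\ge2/\beta$. If the $U_i$ were observed, the ordinary average of $X_iw(U_i)$ would need only $r\ge1/\beta$.

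Under independence we can also decide the question for an individual distribution and weight. For $w\ge0$, define

$$
w_n^*(u)=\max\Big\{\overline w_n(k):\ \operatorname{dist}(u,I_{k,n})\le\sqrt{u(1-u)/n}\Big\}.
$$

**Theorem 2.3.** *Let $X$ be independent of $Y$ with $\mathbf E|X|^r<\infty$, let $0\le w\in L_q$, and let $\max\{1/2,1/r,1/q\}<\beta\le1$. Then $n^{1-\beta}(\overline\Delta_n-\Delta)\to0$ almost surely if and only if*

$$
\sum_{n\ge1}\mathbf P\big(|X|\,w_n^*(U)>\varepsilon n^\beta\big)<\infty\quad\text{for every }\varepsilon>0. \tag{2.2}
$$

To illustrate, let $w(t)=|t-t_0|^{-\alpha}$ with $0<t_0<1$ and $1/2<\alpha<1$. Let $X$ be independent of $Y$ with a finite moment of some order above $1$. Then:

- $w_n^*\le cn^\alpha$ everywhere;
- $w_n^*\ge n^\alpha$ on an interval around $t_0$ whose length is of order $n^{-1/2}$;
- $w_n^*(u)\le2w(u)$ when $|u-t_0|\ge3n^{-1/2}$.

For $\beta=1$, condition (2.2) thus becomes $\sum_nn^{-1/2}\mathbf P(|X|>\varepsilon n^{1-\alpha})<\infty$. Hence $\overline\Delta_n$ is strongly consistent if and only if $\mathbf E|X|^{1/(2-2\alpha)}<\infty$. For $\alpha=0.9$ this requires five moments, although one moment suffices for weak consistency.

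We next turn to $\widehat\Delta_n$. Integrability does not control the values of $w$ on a grid, so for $q<\infty$ we assume

$$
\sum_{k=1}^n\int_{I_{k,n}}\Big|w\Big(\frac k{n+1}\Big)-w(t)\Big|^q\,\mathrm dt\to0. \tag{2.3}
$$

For almost everywhere continuous $w\in L_q$, this is equivalent to convergence of the Riemann sums of $|w|^q$ to its integral, which Gribkova and Zitikis (2017) use in their proof. Some such assumption is needed. For example, if $X=1$ and $w\ge1$ has very thin smooth bumps of height $n^2$ at the points $1/(n+1)$, then $\widehat\Delta_n\to\infty$.

**Theorem 2.4.** *Let $q<\infty$. The estimator $\widehat\Delta_n$ converges to $\Delta$ in probability for every triple in $\mathcal C(r,p,q)$ satisfying (2.3). It converges almost surely for all such triples if and only if $1/r+1/q\le1$.*

*If $1/r+1/q>1$, then $\limsup_n\widehat\Delta_n=\infty$ almost surely for one such triple, with $X\ge0$ independent of $Y$ and $w\ge1$ infinitely differentiable on $(0,1)$.*

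The two estimators therefore have different strong laws. For risks with bounded conditional second moment, the exact requirements on $w\in L_q$, $q<\infty$, are as follows.

| Estimator | Weak consistency | Strong consistency |
|---|---|---|
| $\overline\Delta_n$ | $q\ge1$ | $q\ge4/3$ |
| $\widehat\Delta_n$, under (2.3) | $q\ge1$ | $q\ge2$ |

Our last result is a complement. It shows that the counterexample of Theorem 2.4 cannot have a non-decreasing weight, which is the usual case in insurance.

**Theorem 2.5.** *If $(X,Y,w)\in\mathcal C(1,p,q)$ and $w$ is non-negative and non-decreasing, then $\widehat\Delta_n\to\Delta$ almost surely.*

## 3. Proofs

Let $R_{i,n}$ be the rank of $U_i$ among $U_1,\dots,U_n$. Given $X_1$ and $U_1=u$, the process $R_{1,n}-1$ counts the successes in $n-1$ independent trials with success probability $u$. Put

$$
M_n=\max_{i\le n}|X_i\overline w_n(R_{i,n})|,\qquad H_N=\max_{N\le n\le2N}|\overline w_n(R_{1,n})|.
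$$

By exchangeability, $(X_i,U_i,(R_{i,n})_{n\ge i})$ has the same law as $(X_1,U_1,(R_{1,n})_{n\ge i})$. Therefore

$$
\mathbf P\Big(\max_{N\le n\le2N}M_n>x\Big)\le2N\,\mathbf P(|X_1|H_N>x). \tag{3.1}
$$

We need five lemmas. The first adapts the approximation argument of van Zwet (1980).

**Lemma 3.1.** *Let $w_n$ be a step function with value $w_{k,n}$ on the $k$-th cell, and let $S_n=n^{-1}\sum_kX_{[k:n]}w_{k,n}$. If $q<\infty$, assume that $\|w_n-w\|_q\to0$. If $q=\infty$, assume that $\sup_n\|w_n\|_\infty<\infty$ and $\|w_n-w\|_1\to0$. Let $q'$ be conjugate to $q$. Then $S_n\to\Delta$ almost surely if $X\in L_{q'}(\mathbf P)$, and in probability if $m_1\in L_{q'}$.*

*Proof.* Let $q<\infty$, and choose $f$ continuous on $[0,1]$ with $\|w-f\|_q<\varepsilon$. By the Glivenko–Cantelli theorem and the strong law, $S_n^f:=n^{-1}\sum_iX_if(R_{i,n}/n)$ converges almost surely to $\mathbf E[Xf(U)]$. This limit is within $\varepsilon\|m_1\|_{q'}$ of $\Delta$.

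Under the first hypothesis, Hölder's inequality and the strong law give $\limsup_n|S_n-S_n^f|\le\varepsilon\|X\|_{L_{q'}(\mathbf P)}$ almost surely. Under the second, we condition on the $U_i$ before applying Hölder's inequality and get $\limsup_n\mathbf E|S_n-S_n^f|\le\varepsilon\|m_1\|_{q'}$. Now let $\varepsilon\to0$.

For $q=\infty$, both hypotheses say that $\mathbf E|X|<\infty$. Apply the case $q=1$ to $X\mathbf 1\{|X|\le K\}$, bound the remainder by $cn^{-1}\sum_i|X_i|\mathbf 1\{|X_i|>K\}$, and let $K\to\infty$. ∎

The next lemma reduces the problem to the largest summand, using the truncation method of Fuk and Nagaev (1971).

**Lemma 3.2.** *Let $(X,Y,w)\in\mathcal C(r,p,q)$ and $\max\{1/2,\,1/r,\,1/p+1/q\}<\beta\le1$. If $M_n=o(n^\beta)$ almost surely, then $T_n=o(n^\beta)$ almost surely.*

*Proof.* Put $\rho=\min\{r,2\}$ and $1/d=1/p+1/q$. For $i\le n$, let

$$
a_i=m_r(U_i)|\overline w_n(R_{i,n})|,\qquad Z_i=(X_i-g(U_i))\overline w_n(R_{i,n}).
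$$

The score vector has $\ell_q$-norm at most $n^{1/q}\|w\|_q$. Hölder's inequality and the strong law then show that $(a_i)_{i\le n}$ has $\ell_d$-norm $O(n^{1/d})$ almost surely. Since $|g|\le m_r$, it follows that almost surely

$$
\max_{i\le n}|Z_i|=o(n^\beta),\qquad\sum_{i\le n}a_i^\rho=O\big(n^{\max\{1,\rho/d\}}\big)=O(n^{\beta\rho-\eta}), \tag{3.2}
$$

where $\eta>0$ is non-random.

Condition on the whole sequence $(U_i)$. The $Z_i$ are then independent and centred, with $\mathbf E|Z_i|^\rho\le(2a_i)^\rho$. Set $y=\varepsilon n^\beta$ and $Z_i'=Z_i\mathbf 1\{|Z_i|\le y\}$. We have $|\mathbf EZ_i'|\le y\,\mathbf E|Z_i/y|^\rho$. Also, $e^{hz}\le1+hz+e^{hy}|z/y|^\rho$ for $|z|\le y$ and $h>0$. Thus

$$
\mathbf E\exp\Big(\pm h\sum_iZ_i'\Big)\le\exp(2e^{hy}\delta_n),\qquad\delta_n:=\sum_i\mathbf E|Z_i/y|^\rho=O(n^{-\eta}).
$$

When $0<\delta_n<1$, the choice $e^{hy}=1/\delta_n$ gives $\mathbf P(|\sum_iZ_i'|>Ky)\le2e^2\delta_n^K$. This bound is trivial when $\delta_n=0$, and it is summable for $K=2/\eta$. By the Borel–Cantelli lemma and (3.2), $\limsup_nn^{-\beta}|T_n|\le2\varepsilon/\eta$. Let $\varepsilon\to0$. ∎

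To reach the boundary $\beta=\beta^*$, we use a tangential maximal inequality of the type studied by Nagel and Stein (1984). We prove the version needed here. For $K\ge1$, let $A_{N,K}(u)$ be the supremum of $|I|^{-1}\int_I|w|$ over intervals $I\subset[0,1]$ with $|I|\ge1/(2N)$ and $\operatorname{dist}(u,I)\le KN^{-1/2}$.

**Lemma 3.3.** *Let $1<q\le s<\infty$ and $\gamma=1/q-1/(2s)$. Then $G_K:=\sup_{N\ge1}N^{-\gamma}A_{N,K}$ satisfies $\|G_K\|_s\le cK^{1/s}\|w\|_q$, where $c$ depends only on $q$ and $s$.*

*Proof.* Let $\mathcal Mw$ be the uncentred Hardy–Littlewood maximal function on $(0,1)$. Let $J$ range over the components of the open set $E_\lambda=\{\mathcal Mw>\lambda\}$.

If $A_{N,K}(u)>\lambda$, then the interior of an admissible interval lies in some $J$, and in particular $1/N\le2|J|$. Hence

$$
\sup_NN^{-\gamma s}\mathbf 1\{A_{N,K}(u)>\lambda\}\le\sum_J(2|J|)^{\gamma s}\,\mathbf 1\big\{\operatorname{dist}(u,J)\le K(2|J|)^{1/2}\big\}.
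$$

Since $\gamma s+1/2=s/q\ge1$, the integral of the right-hand side over $u$ is at most $cK\sum_J|J|^{s/q}\le cK|E_\lambda|^{s/q}$. Using $\lambda^q|E_\lambda|\le\|\mathcal Mw\|_q^q$, we obtain

$$
\|G_K\|_s^s\le cK\int_0^\infty\lambda^{s-1}|E_\lambda|^{s/q}\,\mathrm d\lambda\le cK\|\mathcal Mw\|_q^{s-q}\int_0^\infty\lambda^{q-1}|E_\lambda|\,\mathrm d\lambda\le cK\|\mathcal Mw\|_q^s .
$$

The boundedness of $\mathcal M$ on $L_q$ completes the proof. ∎

The fourth lemma shows that $w_n^*$ describes the scores that a moving rank actually meets.

**Lemma 3.4.** *There is an absolute constant $c_0>0$ such that, for all $0\le w\in L_1$, $n\ge1$, $u\in(0,1)$ and $\lambda>0$,*

$$
\mathbf P\big(H_n\ge w_n^*(u)/12\mid U_1=u\big)\ge c_0, \tag{3.3}
$$

$$
c_0\,\mathbf P(H_n>4\lambda)\le\mathbf P(w_n^*(U)>\lambda). \tag{3.4}
$$

*Proof of (3.3).* If $R_{1,l}=j$, then the cells occupied by the first observation at times $l$ and $l+1$ both contain $j/(l+1)$. Thus the union $V$ of its cells at times $n,\dots,2n$ is an interval.

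Let $k$ attain the maximum defining $w_n^*(u)$. If $V\supset I_{k,n}$, choose a minimal cover of $I_{k,n}$ by the occupied cells. No point belongs to three of its members. The members have length at least $1/(2n)$ and lie in an interval of length $3/n$, so there are at most $12$ of them. One of them carries at least a twelfth of $\int_{I_{k,n}}w$, whence $H_n\ge w_n^*(u)/12$.

It remains to bound $\mathbf P(V\supset I_{k,n}\mid U_1=u)$ from below, uniformly over all $(n,u,k)$ with $\operatorname{dist}(u,I_{k,n})\le\sigma:=\sqrt{u(1-u)/n}$. Suppose this probability tends to zero along a sequence of such triples. By symmetry and passage to a subsequence, we may assume that $u\le1/2$ and that one of two cases holds.

*Case 1: $nu\to\infty$.* Then $1/n=o(\sigma)$, and

$$
\sigma^{-1}\Big(\frac{R_{1,n}}n-u,\ \frac{R_{1,2n}}{2n}-u\Big)
$$

converges in law to $(\xi_1,(\xi_1+\xi_2)/2)$, with $\xi_1,\xi_2$ independent standard normal. With probability bounded away from zero, the first coordinate is below $-2$ and the second is above $2$. On this event $V\supset[u-2\sigma,u+2\sigma]\supset I_{k,n}$.

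*Case 2: $nu$ is bounded.* Then $k\le1+nu+\sqrt{nu}$ is bounded, and $k\ge2$ forces $(n-1)u\ge1/6$. Consequently,

$$
\mathbf P(R_{1,n}=k\mid U_1=u)=\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}\ge(6k)^{1-k}4^{-nu}.
$$

Both cases give a contradiction.

*Proof of (3.4).* Let $\tau$ be the first $l\in[n,2n]$ with $\overline w_l(R_{1,l})>4\lambda$, and consider the event $\{\tau=l,\ R_{1,l}=j\}$. The cell $I_{j,l}$ is covered by at most two cells of level $n$ that meet it. One of them, say $I_{k,n}$, has $\overline w_n(k)>\lambda$.

The event is determined by $R_{1,1},\dots,R_{1,l}$, and each of its rank paths has likelihood $u^{j-1}(1-u)^{l-j}$. Given the event, $U_1$ therefore has the law of a $\mathrm{Beta}(j,l+1-j)$ variable $\zeta$. Summing over $l$ and $j$, we see that it suffices to bound

$$
\mathbf P\Big(\operatorname{dist}(\zeta,I_{k,n})\le\sqrt{\zeta(1-\zeta)/n}\Big) \tag{3.5}
$$

from below, uniformly over $n\le l\le2n$ and over intersecting cells $I_{k,n}$ and $I_{j,l}$. By symmetry, assume $j\le(l+1)/2$. We again argue along subsequences.

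- If $l$ is bounded, there are finitely many configurations, and (3.5) is positive for each.
- If $j$ is fixed and $l\to\infty$, then $l\zeta$ converges in law to a $\mathrm{Gamma}(j)$ variable. The interval $lI_{k,n}$ has length at least $1$ and lies in $[0,j+2]$. Thus $\mathbf P(\zeta\in I_{k,n})$ stays away from zero.
- If $j\to\infty$, put $\sigma^2=j(l-j)/l^3$. Then $(\zeta-j/l)/\sigma$ is asymptotically standard normal and $\sqrt{\zeta(1-\zeta)/l}\,/\sigma\to1$ in probability. Moreover, $\operatorname{dist}(j/l,I_{k,n})\le1/l=o(\sigma)$. The lower limit of (3.5) is therefore at least $\mathbf P(|\xi_1|<1)$. ∎

**Lemma 3.5.** *Let $0\le w\in L_1$, $0<\beta\le1$ and $K>0$, and let $X$ be conditionally symmetric given $Y$. If $\sum_n\mathbf P(|X|w_n^*(U)>Kn^\beta)=\infty$, then $\limsup_nn^{1-\beta}|\overline\Delta_n|\ge K/24$ almost surely.*

*Proof.* The events $B_n=\{|X_n|w_n^*(U_n)>Kn^\beta\}$ are independent. Let

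$$
C_n=B_n\cap\Big\{\max_{n\le l\le2n}\overline w_l(R_{n,l})\ge w_n^*(U_n)/12\Big\}.
$$

By (3.3) and exchangeability, $\mathbf P(C_n)\ge c_0\mathbf P(B_n)$. Also, $\mathbf P(C_n\cap C_l)\le\mathbf P(B_n)\mathbf P(B_l)$ for $n\ne l$. Since $\sum_n\mathbf P(C_n)=\infty$, the inequality of Kochen and Stone (1964) yields

$$
\mathbf P(C_n\text{ infinitely often})\ge\limsup_N\frac{\big(\sum_{n\le N}\mathbf P(C_n)\big)^2}{\sum_{n,l\le N}\mathbf P(C_n\cap C_l)}\ge c_0^2 .
$$

Thus, with probability at least $c_0^2$, we have $M_l>Kl^\beta/24$ for infinitely many $l$.

Given $(U_i)$, the vectors $\mathbf Z_i=\big(l^{-\beta}X_i\overline w_l(R_{i,l})\mathbf 1\{i\le l\}\big)_{N\le l\le N'}$, $i\le N'$, are independent and symmetric. Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3), applied in the maximum norm, gives

$$
\mathbf P\big(\max_i\|\mathbf Z_i\|>x\big)\le2\,\mathbf P\Big(\Big\|\sum_i\mathbf Z_i\Big\|>x\Big).
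$$

Take $x=K/24$, and let $N'\to\infty$ and then $N\to\infty$. The conclusion of the lemma follows with probability at least $c_0^2/2$. It is invariant under finite permutations of the observations, so the Hewitt–Savage law gives it probability one. ∎

**Proof of Theorem 2.1.** We use Theorem 2.2, which is proved next. Cell averages satisfy the assumptions of Lemma 3.1, and $m_1\le m_r\in L_p\subset L_{q'}$. This gives weak consistency.

If $r\ge p$ or $q=\infty$, then $\beta^*\le1$ and $X\in L_{q'}(\mathbf P)$, so Lemma 3.1 gives strong consistency.

Now let $r<p$ and $q<\infty$. Lemma 3.1, applied to $g(U)$ in place of $X$, shows that $\overline\Delta_n-T_n/n\to\Delta$ almost surely. If $\beta^*\le1$, then $T_n/n\to0$ almost surely by Theorem 2.2. If $\beta^*>1$, take the example of Theorem 2.2 with $\beta=1$, in which $T_n=n\overline\Delta_n$. Replacing $X$ by $|X|$ preserves the class and can only increase $|\overline\Delta_n|$. ∎

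**Proof of Theorem 2.2.**

*Part 1: sufficiency.* Let $\beta^*\le\beta\le1$, which forces $q>1$. Define

$$
s=\max\big\{q,\ (1/r-1/p)^{-1}\big\},\qquad\gamma=1/q-1/(2s).
$$

Then $1/r+\gamma=\beta^*$ and $1/p+1/s\le1/r$.

The cell occupied by the first observation at time $n$ contains the point $(R_{1,n}-1+U_1)/n$. Its distance from $U_1$ is thus at most $|R_{1,n}-1-(n-1)U_1|/n$. Let $D_N$ be $\sqrt N$ times the largest of these distances over $N\le n\le2N$. Hoeffding's (1963) maximal inequality gives

$$
\mathbf P(D_N\ge x\mid X_1,U_1)\le2e^{-x^2},\qquad x\ge0.
$$

On the event $\{K-1\le D_N<K\}$ we have $H_N\le A_{N,K}(U_1)\le N^\gamma G_K(U_1)$. Since $\beta-\gamma\ge1/r$,

$$
\mathbf P(|X_1|H_N>\varepsilon N^\beta)\le\sum_{K\ge1}2e^{-(K-1)^2}\,\mathbf P\big(|X|G_K(U)>\varepsilon N^{1/r}\big).
$$

For $z\ge0$, the sum of the powers of two below $z$ is at most $2z$. By Hölder's inequality and Lemma 3.3,

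$$
\mathbf E\big[|X|^rG_K(U)^r\big]=\|m_rG_K\|_r^r\le cK^{r/s}\|m_r\|_p^r\|w\|_q^r .
$$

Combining these bounds with (3.1), we get

$$
\sum_{N=1,2,4,\dots}\mathbf P\Big(\max_{N\le n\le2N}M_n>\varepsilon N^\beta\Big)\le c\varepsilon^{-r}\sum_{K\ge1}K^{r/s}e^{-(K-1)^2}<\infty .
$$

Hence $M_n=o(n^\beta)$ almost surely. The assumptions $q<\infty$ and $r<p$ give $\beta^*>1/r$ and $\beta^*>1/p+1/q$, respectively. Lemma 3.2 now yields $T_n=o(n^\beta)$.

*Part 2: the examples.* Let $\beta<\beta^*$. By (2.1), we can choose $\theta\in\{0,1/2\}$ such that

$$
\kappa:=\beta-\frac{1/2-\theta}p-\frac{1-\theta}q<\frac{1/2+\theta}r . \tag{3.6}
$$

For $j\ge4$, put $N_j=4^{j^2}$. If $\theta=1/2$, let $\mathcal T_j$ consist of all multiples of $N_j^{-1/2}$ in $(2^{-j-1},2^{-j})$. If $\theta=0$, let it consist of just one of them. In either case its cardinality is $\nu_j=N_j^{\theta+o(1)}$.

Let $E_j$ be the set of points within $2^{-j}N_j^{-1/2}$ of $\mathcal T_j$. Then $E_j\subset(2^{-j-1},2^{-j})$ and $|E_j|=N_j^{\theta-1/2+o(1)}$.

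Take a smooth $\phi\ge0$ supported in $[0,1]$ with integral $1$, and define

$$
w(u)=1+\sum_{j\ge4}h_j\sum_{t\in\mathcal T_j}\phi(N_j(u-t)),\qquad h_j=2^{-j}(N_j/\nu_j)^{1/q}.
$$

The $j$-th term has $L_q$-norm $2^{-j}\|\phi\|_q$, and the supports accumulate only at $0$. Thus $w\in L_q$ and $w$ is smooth on $(0,1)$.

Put $b_j=2^{-j}|E_j|^{-1/p}$. Let $\psi=1+\sum_jb_j\mathbf 1_{E_j}$ if $p<\infty$, and $\psi=1$ if $p=\infty$. In both cases $\psi\in L_p$ and $\psi\ge b_j$ on $E_j$. Finally, set $Y=U$ and $X=\psi(U)Z$, where $Z$ is symmetric, independent of $U$, and

$$
\mathbf P(|Z|>z)=z^{-r}(1+\log z)^{-2},\qquad z\ge1. \tag{3.7}
$$

Since $\mathbf E|Z|^r<\infty$, this triple belongs to $\mathcal C(r,p,q)$.

Let $N_j/2<n\le N_j$ and $u\in E_j$. We have

$$
\sqrt{u(1-u)/n}\ge2^{-j/2-1}N_j^{-1/2}\ge2^{-j}N_j^{-1/2}+N_j^{-1}.
$$

So an entire bump, of integral $h_j/N_j$, lies within $\sqrt{u(1-u)/n}$ of $u$. It is covered by at most two cells, and hence $w_n^*(u)\ge h_j/4$. For every $K>0$,

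$$
\begin{aligned}
\sum_{N_j/2<n\le N_j}\mathbf P\big(|X|w_n^*(U)>Kn^\beta\big)&\ge\frac{N_j|E_j|}2\,\mathbf P\Big(|Z|>\frac{4KN_j^\beta}{b_jh_j}\Big)\\
&=N_j^{1/2+\theta-r\max\{\kappa,0\}+o(1)}.
\end{aligned}
$$

This tends to infinity by (3.6). Since $g=0$ and $K$ is arbitrary, Lemma 3.5 gives $\limsup_nn^{-\beta}|T_n|=\infty$ almost surely. ∎

**Proof of Theorem 2.3.** Assume (2.2), and denote its $n$-th term by $\pi_n$. By (3.1), and by (3.4) applied conditionally on $X_1$,

$$
\mathbf P\Big(\max_{N\le n\le2N}M_n>4\varepsilon N^\beta\Big)\le2N\pi_N/c_0 .
$$

For large $j$, let $N_j$ minimize $\pi_N$ over the integers in $[2^{j/2},2^{(j+1)/2})$. Then $\sum_jN_j\pi_{N_j}<\infty$. Also $N_{j+1}\le2N_j$, so the blocks $[N_j,2N_j]$ cover all large integers. Thus $M_n=o(n^\beta)$ almost surely. Lemma 3.2 with $p=\infty$ gives $n(\overline\Delta_n-\Delta)=T_n=o(n^\beta)$.

Conversely, assume the stated convergence. Let $(X_i')$ be a copy of $(X_i)$, independent of all other variables. The estimator based on the pairs $(X_i-X_i',Y_i)$ is $o(n^{\beta-1})$ almost surely. By Lemma 3.5, condition (2.2) holds for $X-X'$.

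If $\mu$ is a median of $X$, then $\mathbf P(|X-\mu|>x)\le2\mathbf P(|X-X'|>x)$, so (2.2) holds for $X-\mu$. Finally, $|\mu|w_n^*\le|\mu|n^{1/q}\|w\|_q=o(n^\beta)$, which gives (2.2) for $X$. ∎

**Proof of Theorem 2.4.** Weak consistency follows from Lemma 3.1. So does strong consistency when $1/r+1/q\le1$, because $X$ then has a finite moment of order $\min\{r,p\}\ge q'$.

Suppose that $1/r+1/q>1$. Let $\nu_j$ be the number of primes in $(2^j,2^{j+1}]$, $j\ge1$. By the prime number theorem, $\nu_j$ is of order $2^j/j$. For a prime $b$ in this block, let $a_b$ be the number of primes in $[b,2^{j+1}]$. Then $1\le a_b<b$, and the fractions $a_b/b$ are distinct and tend to $0$.

Choose $0<\delta_b\le b^{-4}$ so that the intervals $[a_b/b-\delta_b,\,a_b/b+\delta_b]$ are disjoint and lie in $(0,1)$. On each of them place a smooth bump $f_b\ge0$ with maximum $f_b(a_b/b)=(b/\log b)^{1/q}$. Then $w=1+\sum_bf_b$ is smooth on $(0,1)$ and belongs to $L_q$.

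We first verify (2.3). Put $l=n+1$. The support of $f_b$ contains at most $2\delta_bl+1$ points $k/l$. If $b\nmid l$ and it contains one, then $1/(bl)\le\delta_b$. The number of such points is therefore at most $\mathbf 1\{b\mid l\}+(b+2)\delta_bl$. The distinct prime divisors of $l$ sum to at most $l$. Hence, for all $B\ge3$ and all $n$,

$$
\frac1n\sum_{k=1}^n\sum_{b>B}f_b(k/l)^q\le\frac2{\log B}+2\sum_{b>B}\frac{b+2}{b^3}.
$$

This bound tends to zero as $B\to\infty$, and so does $\|\sum_{b>B}f_b\|_q$. The remaining part of $w$ is uniformly continuous, and (2.3) follows.

Let $X=|Z|$ be independent of $Y$, with $Z$ as in (3.7). For each prime $b$ in the $j$-th block, consider the observation of rank $a_b$ in the sample of size $b-1$. These $\nu_j$ observations are distinct, because $a_b$ strictly decreases with $b$, whereas the rank of a fixed observation never decreases. Their $X$-values are therefore independent copies of $X$.

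For $0<\eta<1/r$, the probability that none of these values exceeds $2^{j(1/r-\eta)}$ is at most $\exp(-2^{jr\eta+o(j)})$, which is summable. All summands of $\widehat\Delta_{b-1}$ are non-negative. Thus, almost surely for large $j$,

$$
\max_{2^j<b\le2^{j+1}}\widehat\Delta_{b-1}\ge2^{j(1/r+1/q-1-\eta)+o(j)} .
$$

For small $\eta$, the right-hand side tends to infinity. ∎

**Proof of Theorem 2.5.** We dominate the scores by a stationary sequence. Extend the sample to all $i\in\mathbb Z$, and put $V_i=1-U_i$ and $W(v)=w(1-v)$. Define

$$
Q_i=\inf_{I\ni i}\frac{\#\{j\in I:V_j\le V_i\}}{\#I+1},
$$

where $I$ ranges over finite intervals of integers. The sequence $(X_i,Q_i)$ is stationary and ergodic. Since $W$ is non-increasing, $w(R_{i,n}/(n+1))\le W(Q_i)$ for $1\le i\le n$.

Condition on $X_0$ and $V_0=v$. The gaps between successive indices $j$ with $V_j\le v$ are independent and geometric. We can realize them so that the $k$-th gaps to the right and to the left of $0$ are at most $(1+\xi_k^+)/v$ and $(1+\xi_k^-)/v$, where the $\xi_k^\pm$ are independent standard exponentials. Put

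$$
\Lambda=2+\sup_k\frac1k\sum_{i\le k}\xi_i^++\sup_k\frac1k\sum_{i\le k}\xi_i^- .
$$

Doob's inequality for reverse martingales gives $\mathbf E\Lambda<\infty$.

If $I\ni0$ contains $a$ of these indices, then $\#I+1$ is at most the sum of the first $a$ gaps on both sides, and so $\#I+1\le a\Lambda/v$. Thus $Q_0\ge v/\Lambda$. Hölder's inequality now gives

$$
\mathbf E\big[|X_0|W(Q_0)\big]\le\mathbf E\int_0^1m_1(1-v)W(v/\Lambda)\,\mathrm dv\le\|m_1\|_p\|w\|_q\,\mathbf E\Lambda^{1/q}<\infty .
$$

By Lemma 3.1, the estimator with the bounded monotone weight $\min\{w,K\}$ is strongly consistent. It differs from $\widehat\Delta_n$ by at most $n^{-1}\sum_{i=1}^n|X_i|(W(Q_i)-K)_+$. By Birkhoff's theorem, this bound converges almost surely to $\mathbf E[|X_0|(W(Q_0)-K)_+]$. Letting $K\to\infty$ completes the proof. ∎
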